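\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bF}{\mathbf F}
\newcommand{\bR}{\mathbf R}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\zd}{z^\dagger}
\newcommand{\zs}{z^\ddagger}
\newcommand{\Lim}{\operatorname{Limsup}}

\title{All-at-once Gauss-Newton regularization\\ under range invariance in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse problem given by a model and an observation equation can be regularized by applying the iteratively regularized Gauss-Newton method to both equations at once. Under range invariance of the derivative, convergence without source conditions is known in Hilbert spaces, and Kaltenbacher left the Banach space case open. We treat it locally, near an interior solution, for the unmodified method with a priori parameters. If range invariance holds with a Lipschitz bound, the solution set is weakly closed and the penalized space is 2-convex, the iterates converge in norm. For weakly continuous operators with injective derivative, the same bound gives weak convergence in every reflexive space. For this class we characterize the separable uniformly convex spaces in which norm convergence always holds; among the spaces $L^p(0,1)$, $1<p<\infty$, these are exactly those with $p\le4$. The convergence results permit a penalty on the parameter alone. They hold under a condition that includes both range invariance and the tangential cone condition with small constant, and we verify it for an elliptic problem that satisfies neither.
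\end{abstract}

\section{Introduction}
Let a parameter $x\in X$ and a state $u\in V$ be linked by a model, and let the state be observed:
\[
A(x,u)=0\ \text{ in }W^*,\qquad C(u)=y\ \text{ in }Y .
\]
All four spaces are real Banach spaces, and $X,V$ are reflexive. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. An all-at-once method keeps $z=(x,u)$ as its unknown and works with
\begin{equation}\label{eq:F}
\bF(z):=(A(x,u),C(u))=(0,y)=:\by .
\end{equation}
No parameter-to-state map is needed. Two problems taken from \cite{K16} will serve as illustrations.

\subsection{Examples}
Let $\Omega$ be a smooth bounded domain of dimension at most three.

\begin{example}\label{ex:coef}
Recover the coefficients $x=(a,b,c)$ of
\[
-\nabla\cdot(a\nabla u)+cu=b\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega
\]
from $L^2(\Omega)$ measurements of $u$.
\end{example}

\begin{example}\label{ex:source}
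For a known $\zeta\in\mathbb R$ of either sign, recover the source $b\in L^p(\Omega)$ in
\[
-\Delta u+\zeta u^3=b\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega
\]
from a bounded linear observation $Cu$.
\end{example}

\subsection{Motivation and results}
Kaltenbacher \cite[Section 3.1]{K16} gives two convergence results for the all-at-once version of the iteratively regularized Gauss-Newton method (IRGNM) of \cite{B92}; for earlier all-at-once schemes see \cite{BM02,KKV14}. The first yields weak subsequential convergence in uniformly convex spaces under the tangential cone condition. The second, based on \cite{K97}, yields norm convergence under range invariance. We write this condition with an exponent $\theta\in[0,1]$ as
\begin{equation}\label{eq:RI}
\bF'(\tilde z)=\bF'(z)\bR_z^{\tilde z},\qquad \|\bR_z^{\tilde z}-I\|\le L_0\|\tilde z-z\|^\theta ,
\end{equation}
where $\theta=0$ means a constant bound. The second result is confined to Hilbert spaces, quadratic functionals and a penalty on both $x$ and $u$. Its extension to Banach spaces is stated there as an open problem, for the reduced formulation as well.

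The Banach space convergence theory of the IRGNM \cite{KSS09,JZ13,KP18} rests on conditions of tangential cone type or on source conditions, and the recent Levenberg-Marquardt analysis in \cite{IN26} assumes H\"older stability. Closest to our subject are \cite{K22,K24}. They use range invariance in the form $F(x)=F(x_0)+Kr(x)$, and their Banach space schemes evaluate the factor $r$ explicitly. The frozen Newton method of \cite{K22}, which does not need $r$, is analyzed in Hilbert spaces, and the lack of a Banach space theory under range invariance is pointed out there again.

We prove the following local results for the IRGNM itself, with a priori parameters and a solution in the interior of the domain.
\begin{itemize}
\item For $\theta=1$ and a weakly closed solution set, it converges in norm whenever the penalized space is 2-convex (Theorem~\ref{th:convex}).
\item If $\bF$ is weakly continuous and $\bF'$ is injective and uniformly continuous, it converges weakly in every reflexive space. It converges in norm under a quantitative Kadec-Klee property $(G_\theta)$ (Theorem~\ref{th:inj}). For $\theta=0$ the constant $L_0$ has to be small.
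\item For this class of operators, $(G_\theta)$ is also necessary among separable uniformly convex spaces (Theorem~\ref{th:nec}). In $L^p(0,1)$, $1<p<\infty$, it amounts to $2/(1+\theta)\le p\le2(1+\theta)$.
\end{itemize}
Both convergence theorems allow a penalty on $x$ only. For this penalty, \cite{K16} requires uniform invertibility of $A_u$ and a growth bound on $A_x$, whereas we need a lower bound for the pair $(A_u,C')$ at the solution. Both theorems also hold under a condition weaker than \eqref{eq:RI}, which covers Example~\ref{ex:coef}.

Section~\ref{sec:conv} contains the convergence analysis and Section~\ref{sec:nec} the converse. The examples are treated in Section~\ref{sec:appl}. Section~\ref{sec:rem} compares our hypotheses with the Hilbert space ones, and Section~\ref{sec:concl} lists what remains open.

\paragraph{Notation}
Fix $r\in(1,\infty)$, $o\in[1,\infty)$ and $\rho>0$. We equip $Z=X\times V$ with the norm $(\|x\|^r+\|u\|^r)^{1/r}$ and $W^*\times Y$ with $(\rho\|w^*\|^o+\|y\|^o)^{1/o}$. We put $\by^\delta=(0,y^\delta)$ and
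\[
E(z,\tilde z)=\bF(z)-\bF(\tilde z)-\bF'(\tilde z)(z-\tilde z).
\]
A space is 2-convex if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^2$. Examples are Hilbert spaces and $L^p$, $W^{k,p}$ with $1<p\le2$.

\section{The iteratively regularized Gauss-Newton method}\label{sec:conv}
Let $\Pi:Z\to U$ be either the projection $(x,u)\mapsto x$, with $U=X$, or the identity, with $U=Z$. Starting from $z_0^\delta=z_0$, let $z_{k+1}^\delta$ be any solution of
\begin{equation}\label{eq:IRGNM}
\min_{z\in\cD(\bF)}\ \|\bF(z_k^\delta)+\bF'(z_k^\delta)(z-z_k^\delta)-\by^\delta\|^o+\alpha_k\cR(z),
\qquad \cR(z)=\|\Pi(z-z_0)\|^r .
\end{equation}
Up to a constant factor in $\alpha_k$, this is the method of \cite{K16} with one exponent for the two misfit terms and one for the penalty. If $\Pi$ is the identity and \eqref{eq:RI} holds, the proofs do not use the product structure, so they apply to reduced formulations too.

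\subsection{Conditions on the forward operator}
Let $\zd$ solve \eqref{eq:F}, and let $\cB$ be the closed ball of radius $\varrho$ around $\zd$.

\begin{assumption}\label{ass:basic}
$\cD(\bF)$ is closed and convex and contains $\cB$. On $\cB$, the operator $\bF$ is continuously Fr\'echet differentiable with $\|\bF'\|\le C_F$. For some $C_1\ge1$ and all $z,\tilde z\in\cB$, $h\in Z$,
\begin{equation}\label{eq:coerc}
\|h\|\le C_1\bigl(\|\Pi h\|+\|\bF'(z)h\|\bigr),\qquad \|E(z,\tilde z)\|\le\frac{\|z-\tilde z\|}{2C_1}.
\end{equation}
\end{assumption}

By continuity of $\bF'$, both inequalities hold for small $\varrho$ once the first holds at $z=\zd$ with some constant. This is automatic if $\Pi$ is the identity. For the penalty on $x$ only, it means
\begin{equation}\label{eq:compl}
\|v\|\le \mathrm{const}\,\bigl(\|A_u(\zd)v\|+\|C'(u^\dagger)v\|\bigr)\quad\text{for all }v\in V,
\end{equation}
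which is a version of Morozov's complementation condition, cf.\ \cite[Chapter 8]{EHN96}.

\begin{assumption}\label{ass:nl}
Let $P$ be one of the maps $0$, $I$, $(w^*,y)\mapsto(0,y)$ on $W^*\times Y$. There are $\theta\in[0,1]$ and $L,\eta\ge0$ such that for all $z,\tilde z,\hat z\in\cB$
\begin{equation}\label{eq:nl1}
\|PE(z,\tilde z)\|\le\eta\|P(\bF(z)-\bF(\tilde z))\|,
\end{equation}
and some $e=e(z,\tilde z;\hat z)\in Z$ satisfies
\begin{equation}\label{eq:nl2}
\|E(z,\tilde z)-\bF'(\hat z)e\|\le\eta\|P(\bF(z)-\bF(\tilde z))\|,\qquad \|\Pi e\|\le L\|z-\tilde z\|^{1+\theta}.
\end{equation}
\end{assumption}

The tangential cone condition is the case $P=I$, $e=0$, $L=0$. The third choice of $P$ is specific to the all-at-once setting: for linear $C$ it makes \eqref{eq:nl1} trivial. Range invariance is covered as follows.

\begin{lemma}\label{lem:RI}
If $\bF$ is continuously differentiable and \eqref{eq:RI} holds on $\cB$ with $L_0(2\varrho)^\theta<1$, then Assumption~\ref{ass:nl} holds with $P=0$, $\eta=0$, $L=2L_0$.
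\end{lemma}

\begin{proof}
With $h=z-\tilde z$ we have $E(z,\tilde z)=\int_0^1\bF'(\tilde z)(\bR_{\tilde z}^{\tilde z+sh}-I)h\,ds$. The integrand is continuous and lies in the image under $\bF'(\tilde z)$ of the closed ball of radius $L_0\|h\|^{1+\theta}$. This image is convex and weakly compact, so it contains the integral. Finally, $\bF'(\tilde z)=\bF'(\hat z)\bR_{\hat z}^{\tilde z}$ with $\|\bR_{\hat z}^{\tilde z}\|\le2$.
\end{proof}

\subsection{Well-definedness and basic estimates}
Fix $C_\alpha\ge1$ and $C_0>0$, and let $d>0$ be an upper bound for $\|z_0-\zd\|$. The parameters and the stopping index are chosen such that
\begin{gather}
\alpha_k\to0,\quad 1\le\frac{\alpha_k}{\alpha_{k+1}}\le C_\alpha,\qquad
k_*(\delta)\to\infty,\quad\frac{\delta^o}{\alpha_{k_*(\delta)}}\to0\quad\text{as }\delta\to0,\label{eq:par1}\\
2\eta\|P(\bF(z_0)-\by)\|\le(\alpha_0d^r)^{1/o}\le C_0d,\qquad 4(3^r+1)C_\alpha\eta\le1 .\label{eq:par2}
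\end{gather}
For $r=o$, the condition on $\alpha_0$ holds whenever $2\eta C_F\le\alpha_0^{1/o}\le C_0$, so $d$ need not be known. Under range invariance $\eta=0$, and \eqref{eq:par2} is just an upper bound on $\alpha_0$.

We say that \emph{$d$ and $Ld^\theta$ are small} if they lie below positive thresholds depending only on $\varrho,C_0,C_1,C_F,r$ and $U$. With $C_2=2C_1(4+(3^r+1)C_0)$ and $M=C_1(2+C_F)$, this will always include
\begin{equation}\label{eq:small}
(2M+1)C_2d\le\frac\varrho2,\qquad L(2C_2d)^\theta\le\frac1{2C_2}\quad\Bigl(\le\frac1{16C_1}\Bigr).
\end{equation}
For $\|z-\tilde z\|\le2C_2d$, applying \eqref{eq:coerc} to the element $e$ of \eqref{eq:nl2} then gives
\begin{equation}\label{eq:esize}
\|e\|\le M\|z-\tilde z\|,\qquad\text{and}\qquad\|e\|\le\tfrac34\|z-\tilde z\|\ \text{ if }P\bF(z)=P\bF(\tilde z).
\end{equation}

We fix a family of data, set $k_*(0)=\infty$, and omit the superscript $\delta$. Abbreviate
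\[
\bv_{k+1}=\bF(z_k)+\bF'(z_k)(z_{k+1}-z_k)-\by^\delta,\qquad
\pi_k=\|P(\bF(z_k)-\by)\|,\qquad\beta_k=(\alpha_kd^r)^{1/o}.
\]
Exact and noisy data are handled together by the joint upper limit
\[
\Lim a_k:=\inf_{n\in\mathbb N}\ \sup\{a_k^\delta:\ 0\le\delta\le1/n,\ n\le k\le k_*(\delta)\}.
\]
Limits of quantities indexed by $k$ are understood in this sense throughout the section. Note that $\Lim a_{k-1}\le\Lim a_k$ and $\delta^o/\alpha_k\to0$. Thus $z_k\to z$ includes both $z^\delta_{k_*(\delta)}\to z$ as $\delta\to0$ and $z_k^0\to z$ as $k\to\infty$.

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{ass:basic}, \ref{ass:nl} and \eqref{eq:par1}--\eqref{eq:small} hold.
\begin{itemize}
\item[(a)] For small $\delta$ and $k\le k_*(\delta)$ the iterates exist, with $\|z_k-\zd\|\le C_2d$ and $\|\Pi(z_k-z_0)\|\le3d$. Moreover, $\bv_k\to0$ and $\pi_k\to0$.
\item[(b)] Let $\zs\in\cB$ be a solution with $\cR(\zs)\le d^r$, let $\xi\in\partial\cR(\zs)$, and put
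\[
e_k=e(\zs,z_k;z_k),\qquad D_k=\cR(z_k)-\cR(\zs)-\langle\xi,z_k-\zs\rangle,
\]
\[
t=\Lim\|\Pi(z_k-\zs)\|,\qquad T=\Lim\|z_k-\zs\| .
\]
Then $\|\zs-\zd\|\le C_2d$, and
\begin{gather}
T\le2C_1t,\qquad LT^{1+\theta}\le t/8,\label{eq:Tt}\\
\Lim D_k\le2\Lim\bigl(\cR(\zs+e_k)-\cR(\zs)\bigr)+2\Lim|\langle\xi,z_k-\zs\rangle| .\label{eq:key}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zs$ be as in (b); the choice $\zs=\zd$ is allowed. Since $\bF'(\zd)(\zs-\zd)=-E(\zs,\zd)$, estimate \eqref{eq:coerc} gives $\|\zs-\zd\|\le4C_1d\le C_2d$.

Suppose $\|z_k-\zd\|\le C_2d$. The functional in \eqref{eq:IRGNM} is convex, continuous and, by \eqref{eq:coerc}, coercive. Hence $z_{k+1}$ exists. We compare it with the shifted solution $\zs+e_k$, which lies in $\cB$ by \eqref{eq:small} and \eqref{eq:esize}. The linearized residual at this point is $\by-\by^\delta-E(\zs,z_k)+\bF'(z_k)e_k$, so
\begin{equation}\label{eq:min}
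\|\bv_{k+1}\|^o+\alpha_k\cR(z_{k+1})\le(\eta\pi_k+\delta)^o+\alpha_k\cR(\zs+e_k).
\end{equation}
From $\bF'(z_k)(z_{k+1}-\zs)=\bv_{k+1}+\by^\delta-\by+E(\zs,z_k)$ and \eqref{eq:coerc} we obtain
\begin{equation}\label{eq:full}
\|z_{k+1}-\zs\|\le C_1\bigl(\|\Pi(z_{k+1}-\zs)\|+\|\bv_{k+1}\|+\delta\bigr)+\tfrac12\|z_k-\zs\| .
\end{equation}
If $z_{k+1}\in\cB$, then $\bF(z_{k+1})-\by=\bv_{k+1}+\by^\delta-\by+E(z_{k+1},z_k)$, together with \eqref{eq:nl1} and $\eta\le\frac12$, yields
\begin{equation}\label{eq:pi}
\pi_{k+1}\le2\bigl(\|\bv_{k+1}\|+\delta+\eta\pi_k\bigr).
\end{equation}

(a) Take $\zs=\zd$, and let $\delta$ be so small that $\delta\le\beta_k/2$ for $k\le k_*(\delta)$. We prove $\|z_k-\zd\|\le C_2d$ and $\eta\pi_k\le\beta_k/2$ by induction. Both hold for $k=0$. If they hold for $k<k_*(\delta)$, then $\|\Pi e_k\|\le d$, and the right hand side of \eqref{eq:min} is at most $(1+2^r)\beta_k^o\le3^r\beta_k^o$. Therefore
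\[
\|\Pi(z_{k+1}-z_0)\|\le3d,\qquad\|\bv_{k+1}\|\le3^r\beta_k .
\]
Since $\beta_k\le C_0d$, \eqref{eq:full} gives $\|z_{k+1}-\zd\|\le C_2d$. Then \eqref{eq:pi} gives $\pi_{k+1}\le2(3^r+1)\beta_k$, so $\eta\pi_{k+1}\le\beta_{k+1}/2$ by \eqref{eq:par2}. This closes the induction. The two limits follow from $\beta_k\to0$.

(b) The inequalities \eqref{eq:Tt} follow from \eqref{eq:full}, \eqref{eq:small} and $T\le2C_2d$. Put $s_k=\|\bv_k\|^o/\alpha_{k-1}$. By the induction above, $\bar s=\Lim s_k$ and $\bar\pi=\Lim\eta\pi_k\alpha_k^{-1/o}$ are finite. By \eqref{eq:pi},
\[
\bar\pi\le2\eta C_\alpha(\bar s^{1/o}+\bar\pi)\le\tfrac18(\bar s^{1/o}+\bar\pi).
\]
As $D_k\ge0$, this implies $\bar\pi^o\le\bar s/2\le\frac12\Lim(s_k+D_k)$. Dividing \eqref{eq:min} by $\alpha_k$, we get
\[
\Lim(s_k+D_k)\le\bar\pi^o+\Lim\bigl(\cR(\zs+e_k)-\cR(\zs)\bigr)+\Lim|\langle\xi,z_k-\zs\rangle| .
\]
Absorbing $\bar\pi^o$ on the left proves \eqref{eq:key}.
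\end{proof}

\subsection{Convergence without injectivity}

\begin{theorem}\label{th:convex}
Let Assumptions~\ref{ass:basic} and \ref{ass:nl} hold with $\theta=1$, and let the set of solutions of \eqref{eq:F} in $\cB$ be weakly sequentially closed. Suppose that $U$ is 2-convex, or that $U$ is uniformly convex and $L=0$. Let \eqref{eq:par1}, \eqref{eq:par2} hold and let $d$ and $Ld$ be small.

Then $\cR$ has a unique minimizer $\zs$ among the solutions in $\cB$, and $\|z^\delta_{k_*(\delta)}-\zs\|\to0$ as $\delta\to0$. For exact data, $\|z_k^0-\zs\|\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
A minimizer $\zs$ exists by weak compactness, and $\cR(\zs)\le\cR(\zd)\le d^r$. We show $z_k\to\zs$ for any such minimizer, which also gives uniqueness. Put $K=\bF'(\zs)$ and $\omega=\|\Pi(\zs-z_0)\|$.

\emph{Step 1: some $\xi\in\partial\cR(\zs)$ lies in the closure of the range of $K^*$.}
We adapt Lyusternik's tangent space argument. Let $Kh=0$ and set $z^{(0)}=\zs$, $z^{(1)}=\zs+\tau h$ with $|\tau|$ small. The relations
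\begin{equation}\label{eq:newton}
\bF(z^{(i-1)})+\bF'(z^{(i-1)})(z^{(i)}-z^{(i-1)})=\by,\qquad P\bF(z^{(i-1)})=P\by
\end{equation}
hold for $i=1$. If they hold for $i$, then $E(z^{(i)},z^{(i-1)})=\bF(z^{(i)})-\by$, and \eqref{eq:nl1} forces $P\bF(z^{(i)})=P\by$. By \eqref{eq:nl2}, the point
\[
z^{(i+1)}=z^{(i)}-e(z^{(i)},z^{(i-1)};z^{(i)})
\]
then satisfies \eqref{eq:newton} for $i+1$. By \eqref{eq:esize} the steps shrink at least by the factor $3/4$. So the sequence stays in $\cB$ and converges to a solution $z^{(\infty)}$, with
\[
\|\Pi(z^{(\infty)}-z^{(1)})\|\le L\sum_{i\ge1}\|z^{(i)}-z^{(i-1)}\|^2=O(\tau^2).
\]
It follows that $\cR(\zs+\tau h)\ge\cR(\zs)-O(\tau^2)$. By convexity, $\zs$ minimizes $\cR$ on $\zs+\ker K$. Hence some $\xi\in\partial\cR(\zs)$ annihilates $\ker K$. Since $Z$ is reflexive, this annihilator is the norm closure of the range of $K^*$. Like every subgradient at $\zs$, $\xi$ satisfies $|\langle\xi,h\rangle|\le r\omega^{r-1}\|\Pi h\|$ for all $h\in Z$.

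\emph{Step 2: the linear term in \eqref{eq:key} is of second order.}
We have
\[
K(z_k-\zs)=\bv_k+\by^\delta-\by+E(z_k,z_{k-1})-E(z_k,\zs).
\]
By \eqref{eq:nl2} and Lemma~\ref{lem:basic}(a), the bounded family
\[
g_k=z_k-\zs-e(z_k,z_{k-1};\zs)+e(z_k,\zs;\zs)
\]
satisfies $Kg_k\to0$. Step 1 implies $\langle\xi,g_k\rangle\to0$. Since $\Lim\|z_k-z_{k-1}\|\le2T$, we conclude that
\[
\Lim|\langle\xi,z_k-\zs\rangle|\le5r\omega^{r-1}LT^2 .
\]

\emph{Step 3: conclusion.}
By \eqref{eq:Tt},
\[
\Lim\bigl(\cR(\zs+e_k)-\cR(\zs)\bigr)\le(\omega+LT^2)^r-\omega^r\le r(\omega+t)^{r-1}LT^2 .
\]
Thus \eqref{eq:key} and \eqref{eq:Tt} give
\[
\Lim D_k\le48\,rC_1^2L(\omega+t)^{r-1}t^2 .
\]
By the chain rule for subdifferentials, $D_k$ is a Bregman distance of $\|\cdot\|_U^r$ between $\Pi(z_k-z_0)$ and $\Pi(\zs-z_0)$. If $L=0$ it tends to zero, and uniform convexity gives $t=0$.

If $U$ is 2-convex, we use the Xu-Roach inequality \cite{XR91}: for some $\gamma=\gamma(U,r)>0$,
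\[
\|w+h\|^r-\|w\|^r-\langle j,h\rangle\ge\gamma(\|w\|+\|h\|)^{r-2}\|h\|^2\qquad\text{for }h\ne0,\ j\in\partial\|\cdot\|^r(w).
\]
For $t>0$ it leads to $\gamma\le48rC_1^2L(\omega+t)\le240\,rC_1^2Ld$, which is false for small $Ld$. So $t=0$ in both cases, and $T=0$ by \eqref{eq:Tt}.
\end{proof}

\subsection{Convergence for injective derivatives}
Much less is required of the space under the following hypothesis.

\begin{assumption}\label{ass:inj}
On $\cB$, the operator $\bF$ is weak-to-weak sequentially continuous, $\bF'$ is uniformly continuous, and each $\bF'(z)$ is injective.
\end{assumption}

In the situation of Lemma~\ref{lem:RI}, injectivity at $\zd$ is enough, and uniform continuity is automatic if $\theta>0$.

\begin{definition}
A Banach space has \emph{property $(G_\theta)$} if there is $\Gamma>0$ such that, for every unit vector $w$ and all weakly null sequences $(h_n)$, $(e_n)$ in the unit ball,
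\[
\limsup\|w+h_n\|\le\limsup\|w+e_n\|\quad\Longrightarrow\quad\bigl(\limsup\|h_n\|\bigr)^{1+\theta}\le\Gamma\limsup\|e_n\| .
\]
\end{definition}

For $e_n=0$ this is the Kadec-Klee property. In general it compares asymptotic convexity and asymptotic smoothness (see \cite{JLPS02}) at the same point $w$.

\begin{theorem}\label{th:inj}
Let Assumptions~\ref{ass:basic}--\ref{ass:inj} and \eqref{eq:par1}, \eqref{eq:par2} hold, and let $d$ and $Ld^\theta$ be small.
\begin{itemize}
\item[(a)] We have $z^\delta_{k_*(\delta)}\rightharpoonup\zd$ as $\delta\to0$, and $z_k^0\rightharpoonup\zd$ as $k\to\infty$.
\item[(b)] If $U$ has property $(G_\theta)$, both limits hold in norm.
\item[(c)] They also hold in norm if $U$ has the Kadec-Klee property and $\|\Pi e(\zd,z_n;z_n)\|\to0$ for every sequence $z_n\rightharpoonup\zd$ in $\cB$.
\end{itemize}
\end{theorem}

\begin{proof}
First note that
\begin{equation}\label{eq:weak}
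z_n\rightharpoonup z,\quad\|z_n-\zd\|\le\varrho/2,\quad h_n\rightharpoonup h\qquad\Longrightarrow\qquad\bF'(z_n)h_n\rightharpoonup\bF'(z)h .
\end{equation}
Indeed, for fixed small $\tau$ the quotients $(\bF(z_n+\tau h_n)-\bF(z_n))/\tau$ converge weakly to the corresponding quotient at $(z,h)$. As $\tau\to0$ they approximate $\bF'(z_n)h_n$ uniformly in $n$.

(a) Let $\Sigma$ be the set of weak limits of sequences $z_{k_n}^{\delta_n}$ with $\delta_n\to0$, $k_n\to\infty$, $k_n\le k_*(\delta_n)$. Take $z^+\in\Sigma$. Along a subsequence, the preceding iterates converge weakly to some $\bar z\in\Sigma$. Lemma~\ref{lem:basic}(a) and \eqref{eq:weak} give
\[
\bF(\bar z)+\bF'(\bar z)(z^+-\bar z)=\by,\qquad P\bF(\bar z)=P\by .
\]
Hence $\bF'(\bar z)(z^+-\zd)=E(\zd,\bar z)=\bF'(\bar z)e(\zd,\bar z;\bar z)$. Injectivity and \eqref{eq:esize} imply $\|z^+-\zd\|\le\frac34\|\bar z-\zd\|$. Taking suprema over the bounded set $\Sigma$ shows $\Sigma=\{\zd\}$. By reflexivity, $z_k\rightharpoonup\zd$.

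For the remaining parts, use Lemma~\ref{lem:basic}(b) with $\zs=\zd$ and put $w=\Pi(\zd-z_0)$. The last term in \eqref{eq:key} vanishes by (a). Convexity gives $2(\cR(\zd+e_k)-\cR(\zd))\le\cR(\zd+2e_k)-\cR(\zd)$. Therefore
\begin{equation}\label{eq:compare}
\Lim\|w+\Pi(z_k-\zd)\|\le\Lim\|w+2\Pi e_k\| .
\end{equation}
By \eqref{eq:Tt} it suffices to prove $t=0$.

(b) By (a) and \eqref{eq:weak}, $E(\zd,z_k)\rightharpoonup0$, so $\bF'(z_k)e_k\rightharpoonup0$ by \eqref{eq:nl2}. Thus every weak cluster point of the bounded family $e_k$ lies in $\ker\bF'(\zd)$, that is, $e_k\rightharpoonup0$.

Put $\varepsilon=2\Lim\|\Pi e_k\|$. By \eqref{eq:Tt}, $\varepsilon\le t/4$ and $\varepsilon\le8C_1^2Lt^{1+\theta}$. From \eqref{eq:compare} we get $t\le2\|w\|+\varepsilon$, hence $t\le\frac83\|w\|$ and $\varepsilon\le\frac23\|w\|$. This settles the case $w=0$.

Otherwise, choose one sequence of indices $(\delta,k)$ realizing $t$ and another realizing the right hand side of \eqref{eq:compare}. Along these, $\Pi(z_k-\zd)/(3\|w\|)$ and $2\Pi e_k/\|w\|$ are weakly null and eventually lie in the unit ball. They satisfy the premise of $(G_\theta)$ at $w/\|w\|$, because $\|w+h/3\|\le\max\{\|w\|,\|w+h\|\}$ and the right hand side of \eqref{eq:compare} is at least $\|w\|$. Consequently
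\[
t^{1+\theta}\le9\Gamma\|w\|^\theta\varepsilon\le72\,\Gamma C_1^2Ld^\theta\,t^{1+\theta},
\]
and $t=0$ for small $Ld^\theta$.

(c) Here the right hand side of \eqref{eq:compare} equals $\|w\|$, so $t=0$ by (a) and the Kadec-Klee property.
\end{proof}

\begin{lemma}\label{lem:Lp}
Let $1<p<\infty$. Hilbert spaces and $\ell^p$ have $(G_\theta)$ for all $\theta\in[0,1]$. Closed subspaces of $L^p$ spaces, in particular $W^{k,p}$, have $(G_\theta)$ if
\begin{equation}\label{eq:range}
\frac2{1+\theta}\le p\le2(1+\theta).
\end{equation}
For $L^p(0,1)$ this condition is also necessary.
\end{lemma}

\begin{proof}
In $\ell^p$, and with $p=2$ in Hilbert spaces, $\|w+h_n\|^p-\|h_n\|^p\to\|w\|^p$ for $h_n\rightharpoonup0$. So $\Gamma=1$ works.

In $L^p$ put $s=\max\{p,2\}$ and $\sigma=\min\{p,2\}$. By \cite{X91} there are $c_p,C_p>0$ such that, for a unit vector $w$ with norming functional $j$,
\[
\|w+h\|^s\ge1+s\langle j,h\rangle+c_p\|h\|^s,\qquad\|w+e\|^\sigma\le1+\sigma\langle j,e\rangle+C_p\|e\|^\sigma .
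\]
The premise of $(G_\theta)$ therefore implies $\limsup\|h_n\|^{s/\sigma}\le\mathrm{const}\,\limsup\|e_n\|$, and \eqref{eq:range} says that $s/\sigma\le1+\theta$.

For necessity, let $w$ be the normalized indicator function of $(0,\frac12)$. Let $e_n$ be $\varepsilon w$ times the $n$th Rademacher function. Let the $h_n$ be $\tau$ times normalized indicator functions of disjoint intervals in $(\frac12,1)$, where $1+\tau^p=\frac12((1+\varepsilon)^p+(1-\varepsilon)^p)$. Both sequences are weakly null, and $\|w+h_n\|=\|w+e_n\|$ for large $n$. Applied in both directions, $(G_\theta)$ gives $\tau^{1+\theta}\le\Gamma\varepsilon$ and $\varepsilon^{1+\theta}\le\Gamma\tau$. Since $\tau$ is of order $\varepsilon^{2/p}$ as $\varepsilon\to0$, \eqref{eq:range} follows.
\end{proof}

\section{Necessity of the geometric condition}\label{sec:nec}
If $(G_\theta)$ fails, a very small displacement of an affine constraint can produce a much larger displacement of its point of minimal norm. We first make this precise and then construct an operator that repeats the effect in every Newton step.

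\begin{lemma}\label{lem:block}
Let $X$ be uniformly convex without $(G_\theta)$, and let $d,\kappa>0$. Then there are $w\in X$ with $\|w\|=d$, a number $t\in(0,3d]$, weakly null sequences $(h_n)$, $(e_n)$ and unit functionals $\psi_n$ such that
\[
\|h_n\|\to t,\qquad\|e_n\|\le\kappa t^{1+\theta},\qquad\psi_n(w+e_n)=\psi_n(w+h_n)=\|w+h_n\| .
\]
\end{lemma}

\begin{proof}
By scaling it suffices to treat $d=1$ and arbitrary $\kappa$. Let $w,(\tilde h_n),(\tilde e_n)$ violate $(G_\theta)$ with $\Gamma=\max\{12,32/\kappa\}$. Extracting subsequences from the two sequences separately, we may assume
\[
\|\tilde h_n\|\to\tau>0,\qquad\|\tilde e_n\|\le\frac{\tau^{1+\theta}}\Gamma\le\frac\tau{12},\qquad\limsup\|w+\tilde h_n\|\le\lambda:=\lim\|w+\tilde e_n\| .
\]
The Kadec-Klee property implies $\lambda>1$. Let $\varphi_n$ be a norming functional of $w+\tilde e_n$, so that $\liminf\varphi_n(\tilde e_n)\ge\lambda-1>0$. After thinning out $(\tilde h_n)$ once more, $\varphi_n(\tilde h_n)\to0$.

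Put $e_n=2\tilde e_n$, and let $h_n=e_n+s_n(\tilde h_n-e_n)$ minimize $\|w+\cdot\|$ on the line through $e_n$ and $\tilde h_n$. Then $\limsup\|w+h_n\|\le\lambda\le2$. Since $\liminf\|\tilde h_n-e_n\|\ge5\tau/6$, the numbers $s_n$ are bounded, and $h_n\rightharpoonup0$. Moreover,
\[
\|w+h_n\|\ge\varphi_n(w+h_n)=\lambda+(1-2s_n)\varphi_n(\tilde e_n)+o(1),
\]
so $\liminf s_n\ge\frac12$. Along a subsequence, $\|h_n\|\to t$ with $3\ge t\ge5\tau/12-\tau/6=\tau/4$. Hence $\|e_n\|\le32t^{1+\theta}/\Gamma\le\kappa t^{1+\theta}$. By minimality and the Hahn-Banach theorem, $w+h_n$ has a norming functional $\psi_n$ that vanishes on $\tilde h_n-e_n$, and thus on $h_n-e_n$.
\end{proof}

We need two classical facts. A normalized weakly null sequence has a basic subsequence with basis constant at most $2$ \cite{BP58}. In a superreflexive space there is $s>1$ such that every normalized basic sequence $(\varphi_n)$ with basis constant at most $2$ satisfies $\|\sum a_n\varphi_n\|\le2(\sum|a_n|^s)^{1/s}$ \cite{J72}. For uniformly convex $X$ we apply both in $X^*$. By duality we obtain an even integer $q=q(X)$ such that every normalized weakly null sequence in $X^*$ has a subsequence with
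\begin{equation}\label{eq:james}
\|(\varphi_n(x))_n\|_{\ell^q}\le2\|x\|\qquad\text{for all }x\in X.
\end{equation}

\begin{theorem}\label{th:nec}
Let $\theta\in[0,1]$, and let $X$ be separable and uniformly convex without $(G_\theta)$. Let $V=W^*=Y=\ell^2$, $o=2$, $\rho=1$, $r>1$ and $L_0>0$. Let $(\bar\alpha_k)$ be positive, nonincreasing and summable, for instance geometric.

Then there is a problem \eqref{eq:F} with the unique solution $\zd=0$ that satisfies \eqref{eq:RI}, Assumption~\ref{ass:inj} and Assumption~\ref{ass:basic} (with $C_1=1$, $C_F=4$) on all of $Z$, and for which the following holds. There are starting points $z_0^j\to\zd$ and integers $k_j$ such that, for each $j$ and either choice of $\Pi$, the iterates \eqref{eq:IRGNM} with exact data and $\alpha_k=\bar\alpha_{k+k_j}$ satisfy
\[
\inf_k\|x_k-x^\dagger\|>0 .
\]
In addition, $\alpha_0d^r\le d^4$ for $d=\|z_0^j-\zd\|$.
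\end{theorem}

\begin{proof}
The problem will be
\begin{equation}\label{eq:counter}
A(x,u)=u-K(x-N(x)),\qquad C(u)=u,\qquad y=0,
\end{equation}
with a linear operator $K$ and a small nonlinear map $N$.

\emph{Step 1: the nonlinearity on one scale.}
Let $0<d\le1/10$ and $\kappa>0$, and take the objects of Lemma~\ref{lem:block}, indexed by $n\ge1$. We pass to subsequences several times. First arrange
\[
\psi_n\rightharpoonup\psi,\qquad\|h_n\|\le4d,\qquad\|w+h_n\|\ge d/2 .
\]
Next take norming functionals of the $h_n$, subtract their weak limit, and rescale. This gives $f_n\rightharpoonup0$ with $f_n(h_n)=1$ and $1/(4d)\le\|f_n\|\le3/t$. Put $h_0=-w$ and choose $f_0$ with $f_0(h_0)=1$ and $\|f_0\|=1/d\le3/t$. By \eqref{eq:james} and $h_n\rightharpoonup0$ we may assume
\begin{equation}\label{eq:f}
\|(f_l(x))_{l\ge0}\|_{\ell^q}\le\frac9t\|x\|,\qquad\sum_{0\le l<n}|f_l(h_n)|\le\frac18 .
\end{equation}
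All these properties survive the extraction of further subsequences.

Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,\frac12]$, $\phi=1$ on $[\frac34,\infty)$, $\chi=1$ on $(-\infty,4^{-q}]$ and $\chi=0$ on $[3^{-q},\infty)$. Define
\[
b_k(x)=\phi(f_k(x))\,\chi\Bigl(\sum_{0\le l<k}f_l(x)^q\Bigr),\qquad N_{d,\kappa}(x)=\sum_{k\ge0}b_k(x)\,e_{k+1}.
\]
We have $f_k\ge\frac12$ on the support of $b_k$, while $|f_k|\le\frac13$ on the support of $b_l$ for $l>k$. So the supports have mutual distance at least $t/18$, and $N_{d,\kappa}$ is smooth. By \eqref{eq:f} and $\|f_k\|\le3/t$,
\begin{equation}\label{eq:plateau}
N_{d,\kappa}(x)=0\ \text{ if }\|x\|\le t/6,\qquad N_{d,\kappa}(x)=e_{k+1}\ \text{ if }\|x-h_k\|\le t/72 .
\end{equation}

The first two derivatives of $(y_l)\mapsto\sum y_l^q$ are bounded on the unit ball of $\ell^q$. Hence $t\|b_k'\|$ and $t^2\|b_k''\|$ are bounded by a constant depending only on $X$. Using $t\le1$ and $\min\{1,s\}\le s^\theta$, we obtain a constant $C_X$ with
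\begin{equation}\label{eq:Nbounds}
\|N_{d,\kappa}(x)\|,\ \|N_{d,\kappa}'(x)\|\le C_X\kappa,\qquad\|N_{d,\kappa}'(x)-N_{d,\kappa}'(\tilde x)\|\le C_X\kappa\|x-\tilde x\|^\theta .
\end{equation}
Also, $N_{d,\kappa}'$ is Lipschitz continuous. Each $b_k$ depends on finitely many functionals. For $\varphi\in X^*$ the series $\sum b_k\,\varphi(e_{k+1})$ converges uniformly, because the supports are disjoint and $\varphi(e_k)\to0$. Thus $N_{d,\kappa}$ is weak-to-weak continuous.

\emph{Step 2: superposition of scales.}
For $j=1,2,\dots$ choose successively $d_j\le1/10$ and $\kappa_j$ with
\[
30\,d_j\le\min_{i<j}t_i,\qquad C_X\kappa_j\le2^{-j}\min\{\tfrac14,\tfrac12L_0,\sigma_1,\dots,\sigma_{j-1}\}.
\]
Then perform Step 1, which provides $t_j$, and fix $\sigma_j\in(0,\frac1{10}]$ as small as Step 4 requires. That requirement involves only $d_j,t_j,r$ and $X$. Note that $d_j\to0$. Finally choose $k_j$ so large that $\alpha^j_k=\bar\alpha_{k+k_j}$ satisfies
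\[
\alpha_0^jd_j^r\le d_j^4,\qquad5\sigma_j^{-2}\sum_{k\ge0}\alpha_k^j\le4^{-j}.
\]
Let $N_j=N_{d_j,\kappa_j}$, formed with the subsequences selected in Step 3, and $N=\sum_jN_j$. By \eqref{eq:Nbounds} and uniform convergence, $N$ is weakly continuous, $N'$ is uniformly continuous, $N(0)=0$, $\|N'\|\le\frac14$ and $\|N'(x)-N'(\tilde x)\|\le\frac12L_0\|x-\tilde x\|^\theta$.

\emph{Step 3: the operator $K$.}
Since $X$ is separable, there is a compact injective $K_0:X\to\ell^2$ with $\|K_0\|\le\frac12$. Put $\mu_k^j=(\alpha_k^j)^{1/2}/\sigma_j$. The coordinates of $K:X\to\ell^2$ are those of $K_0$, together with
\[
\mu_0^j\psi^j\quad(j\ge1),\qquad\mu_{n-1}^j(\psi_n^j-\psi^j)\quad(j,n\ge1).
\]
The squared norms of the added functionals sum to at most $\frac13$. So $K$ is compact and injective with $\|K\|\le1$, whichever subsequences are used. We select them such that
\begin{equation}\label{eq:invisible}
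\|K(h_n^j-e_n^j)\|\le\sigma_j(\alpha_{n-1}^j)^{1/2}\qquad\text{for all }j,n\ge1 .
\end{equation}

To do so, list the positions $(j,n)$ in a single sequence, with $n$ increasing for each $j$. The weights and the tolerances in \eqref{eq:invisible} belong to the positions and are already fixed. Fill the $i$th position with a member of the corresponding sequence that lies so far out that two conditions hold.
\begin{itemize}
\item The compact operator formed by $K_0$ and all $\mu_0^l\psi^l$, the coordinates of the earlier positions, and its own coordinate together contribute at most half of its tolerance. This is possible because $h_n-e_n\rightharpoonup0$ and $(\psi_n-\psi)(h_n-e_n)=-\psi(h_n-e_n)$.
\item At each earlier position, its coordinate contributes at most $2^{-i-1}$ times the tolerance there. This is possible because $\psi_n-\psi\rightharpoonup0$.
\end{itemize}
Summing the contributions gives \eqref{eq:invisible}.

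Problem \eqref{eq:counter} now satisfies Assumptions~\ref{ass:basic} and \ref{ass:inj} with the stated constants. Its only solution is $0$, since $N$ is a contraction. Condition \eqref{eq:RI} holds with
\[
\bR_z^{\tilde z}=\operatorname{diag}\bigl((I-N'(x))^{-1}(I-N'(\tilde x)),\,I\bigr).
\]

\emph{Step 4: the iterates.}
Fix $j$, omit it from the notation, and start at $z_0=(-w,0)$. We claim that
\begin{equation}\label{eq:track}
\|x_k-h_k\|\le t/100\qquad\text{for all }k\ge0 .
\end{equation}
This is clear for $k=0$. Assume it for $k$ and put $n=k+1$. Then $\|x_k\|<5d$. By \eqref{eq:plateau}, near $x_k$ we have $N_i=0$ for $i<j$ and $N_j=e_n$. With $\tilde N=\sum_{i>j}N_i$, the linearization of $x\mapsto x-N(x)$ at $x_k$ is therefore $\Lambda x-e_n$, where
\[
\Lambda x=x-\tilde N(x_k)-\tilde N'(x_k)(x-x_k).
\]
As $\|\tilde N\|,\|\tilde N'\|\le\sigma$, the affine map $\Lambda$ is bijective and $\|\Lambda x-x\|\le\sigma(2+\|x\|)$. In particular, $\hat x=\Lambda^{-1}h_n$ satisfies $\|\hat x\|\le1$ and $\|\hat x-h_n\|\le3\sigma$.

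Put $\lambda=\|w+h_n\|\in[d/2,5d]$. We compare $z_n$ with $(\hat x,0)$ in \eqref{eq:IRGNM}, using $\|u-v\|^2+\|u\|^2\ge\frac12\|v\|^2$ and \eqref{eq:invisible}. For either penalty,
\[
\tfrac12\|K(\Lambda x_n-e_n)\|^2+\alpha_k\|w+x_n\|^r\le\alpha_k\bigl(\sigma^2+(\lambda+3\sigma)^r\bigr).
\]
Below, the constants in $O(\sigma)$ depend only on $d$ and $r$. The second term gives $\|w+x_n\|\le\lambda+O(\sigma)$. For small $\sigma$ it follows that $\|x_n\|\le1$ and $\|\Lambda x_n-x_n\|\le3\sigma$. Both $\psi$ and $\psi_n-\psi$ occur in $K$ with weight at least $\alpha_k^{1/2}/\sigma$, so the first term gives $\psi_n(\Lambda x_n-e_n)=O(\sigma)$. Hence
\[
\psi_n(w+x_n)=\psi_n(w+e_n)+O(\sigma)=\lambda+O(\sigma).
\]
Thus $w+x_n$ and $w+h_n$ have norm at most $\lambda+O(\sigma)$, while their midpoint has norm at least $\lambda-O(\sigma)$. Uniform convexity yields \eqref{eq:track} for $n$, provided $\sigma$ is small in terms of $d,t,r$ and $X$.

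Finally, $f_k(h_k)=1$ implies $\|h_k\|\ge t/3$, so $\|x_k\|\ge t/4$ for all $k$.
\end{proof}

Exact data are admissible at every noise level, so no stopping rule can restore norm convergence in this example.

\begin{corollary}\label{cor}
Let $X$ be separable and uniformly convex, and let $\theta\in[0,1]$. The norm convergence in Theorem~\ref{th:inj}(b) holds for all problems with $U=X$ that satisfy Assumptions~\ref{ass:basic}, \ref{ass:inj} and the hypothesis of Lemma~\ref{lem:RI} if and only if $X$ has $(G_\theta)$. For $X=L^p(0,1)$, $1<p<\infty$, this is equivalent to \eqref{eq:range}. In particular, it means $p\le4$ for $\theta=1$ and $p=2$ for $\theta=0$.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:RI} and Theorem~\ref{th:inj}. For necessity, use Theorem~\ref{th:nec} with a geometric sequence and $\varrho=\frac12$. There $L_0$ and $d$ are arbitrarily small, $C_1$ and $C_F$ are fixed, and \eqref{eq:par2} holds for large $j$. The statement on $L^p$ is Lemma~\ref{lem:Lp}.
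\end{proof}

\section{Application: verification of convergence conditions}\label{sec:appl}
In this section only $x$ is penalized, and $\cD(\bF)=Z$.

\subsection{The coefficient problem}
For Example~\ref{ex:coef} take $X=W^{1,p}\times L^2\times L^2$ with $3<p<\infty$, normed as an $\ell^2$-sum. Let $V=H_0^1$, $W^*=H^{-1}$, $Y=L^2$, and let $C$ be the embedding. Suppose $\min a^\dagger>0$ and $c^\dagger\ge0$.

The symmetric operator $\cL_x=-\nabla\cdot(a\nabla\,\cdot)+c$ depends linearly and boundedly on $x$, both as a map $H_0^1\to H^{-1}$ and as a map $H^2\cap H_0^1\to L^2$. At $x^\dagger$ it is invertible in the first sense by coercivity. In the second sense it is an injective compact perturbation of $-a^\dagger\Delta$, hence invertible too. So \eqref{eq:compl} holds, and both inverses are uniformly bounded near $x^\dagger$.

The remainder is $E(z,\tilde z)=(\cL_{x-\tilde x}(u-\tilde u),0)$. Choose $e=(0,v)$ with $v=\cL_{\hat x}^{-1}\cL_{x-\tilde x}(u-\tilde u)$. Then $\Pi e=0$ and $E(z,\tilde z)-\bF'(\hat z)e=(0,-v)$. As in the duality argument known for reduced formulations \cite{HNS95,H97}, every $\varphi\in L^2$ satisfies
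\[
(v,\varphi)_{L^2}=(u-\tilde u,\cL_{x-\tilde x}\cL_{\hat x}^{-1}\varphi)_{L^2}\le\mathrm{const}\,\|x-\tilde x\|\,\|u-\tilde u\|_{L^2}\|\varphi\|_{L^2}.
\]
Hence Assumption~\ref{ass:nl} holds with $P(w^*,y)=(0,y)$, $L=0$ and $\eta=O(\varrho)$. The solution set is a closed affine subspace. For small $\varrho$, Theorem~\ref{th:convex} therefore gives local norm convergence of coefficients and state.

In these spaces, neither classical condition holds on any ball around $\zd$. Let $\varphi_n$ be the $L^2$-normalized Dirichlet eigenfunctions, with eigenvalues $\lambda_n$. Put
\[
a=a^\dagger+\tau,\qquad c=c^\dagger,\qquad u=u^\dagger+\tau\varphi_n/\lambda_n,\qquad b=-\nabla\cdot(a\nabla u)+cu .
\]
Then $\|z-\zd\|=O(\tau)$ uniformly in $n$, while $\|E(z,\zd)\|/\|\bF(z)-\by\|$ is of order $\tau\lambda_n^{1/2}$. This rules out the tangential cone condition.

Next take $x=x^\dagger+(\tau,0,0)$ and a small $u-u^\dagger\in H_0^1\setminus H^2$. The first component of $E(z,\zd)$ is then not in $L^2$. Every element of the range of $\bF'(\zd)$ with vanishing second component has its first component in $L^2$. By Lemma~\ref{lem:RI}, this rules out range invariance.

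\subsection{The source problem}
For Example~\ref{ex:source} take $X=W^*=L^p$ and $V=W^{2,p}\cap W_0^{1,p}$, where $\max\{1,\frac12\dim\Omega\}<p<\infty$. Then $V$ embeds compactly in $C(\overline\Omega)$, so $\bF$ is weakly sequentially continuous and $\bF'$ is Lipschitz on bounded sets. Since $A_u(\zd)$ is a Fredholm operator, \eqref{eq:compl} holds as soon as $\ker A_u(\zd)\cap\ker C=\{0\}$. This is the case if $\zeta\ge0$ or if $C$ is injective, and it allows $A_u(\zd)$ to be singular.

We have $E(z,\tilde z)=(g,0)=\bF'(\hat z)(-g,0)$ with $g=\zeta(u+2\tilde u)(u-\tilde u)^2$. So Assumption~\ref{ass:nl} holds with $P=0$, $\eta=0$ and $\theta=1$. For $p\le2$, Theorem~\ref{th:convex} gives local norm convergence for every $C$ satisfying the kernel condition. If $C$ is injective, so is each $\bF'(z)$. The compact embedding then lets us apply Theorem~\ref{th:inj}(c), which gives local norm convergence for all $p$ in the stated range.

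\section{Further remarks on the comparison with the Hilbert space result}\label{sec:rem}
Theorem~\ref{th:convex} assumes $\theta=1$, whereas \cite{K16} displays the range invariance condition with a constant bound. Without injectivity the stronger bound is needed even in Hilbert space, and 2-convexity cannot be weakened to uniform convexity. A planar example shows both.

Let $p\ge2$ and $0<\theta\le1$ with $(p,\theta)\ne(2,1)$. Take $X=\mathbb R^2$ with the $p$-norm, $V=Y=\{0\}$, $W^*=\mathbb R$, $r=o=2$, $\rho=1$, $\alpha_k\le1$ and
\[
A(a,b)=a+|b|^{1+\theta}.
\]
The derivative is $(1,g)$ with $g=(1+\theta)|b|^\theta\operatorname{sgn}b$. So \eqref{eq:RI} holds with $\bR=\bigl(\begin{smallmatrix}1&\tilde g-g\\0&1\end{smallmatrix}\bigr)$.

Start at $(d,\varepsilon)$ with $0<\varepsilon\le d/2$. By the equality case of H\"older's inequality, a step \eqref{eq:IRGNM} from $(a,b)$ leads to
\[
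(d,\varepsilon)-\lambda\bigl(1,|g|^{1/(p-1)}\operatorname{sgn}b\bigr),\qquad
\lambda=\frac{\nu\,(d+g\varepsilon-\theta|b|^{1+\theta})}{\nu^2+\alpha_k\nu^{2/p}},\qquad\nu=1+|g|^{p/(p-1)}.
\]
For small $d$ and $|b|\le d$ we have $d/3\le\lambda\le2d$. Since $\theta/(p-1)<1$, we can choose $\varepsilon$ with $d\,\varepsilon^{\theta/(p-1)}\ge6\varepsilon$. Then $\varepsilon\le|b|\le d$ implies the same bounds for the next second component, with the opposite sign. The iterates therefore oscillate, however small $d$ is.

For $p=2$ and $\theta<1$, this operator satisfies the constant bound with an arbitrarily small constant near the origin. The Hilbert space statement in \cite{K16} should therefore be read with the Lipschitz bound. In that form, and for interior solutions, it is a special case of Theorem~\ref{th:convex}.

\section{Conclusions and Outlook}\label{sec:concl}
Range invariance does yield local convergence of the IRGNM beyond Hilbert spaces, also when the state is not penalized. With a Lipschitz bound and a weakly closed solution set, 2-convexity of the penalized space suffices. Under Assumption~\ref{ass:inj}, reflexivity suffices for weak convergence, and $(G_\theta)$ decides norm convergence among separable uniformly convex spaces.

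We have not treated a posteriori parameter choices, so the result of \cite{K16} for the discrepancy principle is not contained in ours. Different exponents in the two misfit terms, solutions on the boundary of $\cD(\bF)$, penalties other than powers of norms, and convergence rates are also left open.

\end{document}
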